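\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Distribution-free prediction of incomplete outcomes with an instrument:\\ treatment effects and a classification of missingness patterns}
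\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outcome vector is observed only in part, the observed part may depend arbitrarily on the outcome, and a finite-valued instrument is available. We ask when a linear function of the vector can be predicted with distribution-free marginal coverage. The setting includes individual treatment effects under unmeasured confounding, dropout, and nonmonotone item nonresponse. For one missing outcome, Lee, Dobriban and Tchetgen Tchetgen found the coverage threshold for an oracle that knows the observed-data law. We find the threshold and the optimal length for every family of observation patterns. If the instrument propensity is known and bounded below, one algorithm with finite-sample coverage attains this length asymptotically at every distribution whose threshold exceeds the target level.

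Our main result determines when the oracle threshold can be reached with a sample size that does not depend on the distribution. The only obstruction is a pair of coordinates that can be seen together, and also each without the other. If there is no such pair, as for treatment effects, the threshold is Lipschitz in total variation, with a constant depending only on the patterns and the number of instrument levels. At distance $\eps$ from the threshold, $O(\eps^{-2}\log(1/\eps))$ observations then validate a bounded set built from an accurate working model. If there is such a pair and the instrument has enough levels, no sample size suffices in the worst case, even when the law of the coordinate to be predicted is point identified and the algorithm is designed for the true distribution.
\end{abstract}

\section{Introduction}

Suppose that each individual has covariates $X$ and an outcome vector $Y\in\R^p$, of which we see only the coordinates in a random set $R$. For a new individual we want a set $\widehat C(X)$ that contains $\Delta=v^\top Y$ with probability at least $1-\alpha$. If $Y$ holds two potential outcomes and $R$ records the treatment taken, $\Delta$ can be the individual treatment effect. If $Y$ holds the components of an income and $R$ records which were reported, $\Delta$ can be the total. In both examples $R$ may depend on the values that we do not see.

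An instrumental variable (IV) is a variable $Z$ that may influence $R$ but is independent of $Y$ given $X$, such as a randomized encouragement or the identity of an interviewer. \citet{lee2026} recently studied its value for prediction when $p=1$. They integrate the pointwise maximum of the respondents' outcome subdensities across instrument levels, and call the result the \emph{identification index}. An oracle that knows the observed-data law can give sets of finite expected length if the index exceeds $1-\alpha$, and cannot if it is smaller. To approximate the oracle, they choose an instrument level for each outcome value and average a bounded pseudo-outcome. They leave open the prediction of individual treatment effects and the role of the index in other partially identified models.

Both steps of their argument need new ideas when $p>1$. A treatment effect is never observed, so there is no respondent subdensity to maximize. Moreover, a threshold for an oracle may say little about any feasible sample size. We resolve both issues. The second has an answer that depends only on which sets $R$ can occur, and it separates causal inference from nonmonotone missing data.

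\paragraph{Notation}
We write $[p]=\{1,\dots,p\}$, $y_R=(y_j)_{j\in R}$ and $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ of a signed measure is its total variation, so $\|\mu\|$ is the mass of $\mu$ when $\mu\ge0$.

\subsection{Main contributions}

\paragraph{The threshold and the optimal length for all patterns}
For a finite-valued instrument, the threshold is the smallest fraction of the population, compatible with the observed law, for which each coordinate in the target would be seen at some instrument level (Theorems~\ref{thm:impos} and~\ref{thm:oracle}). For treatment effects with a binary instrument it has a closed form, without monotonicity (Proposition~\ref{prop:ite}). When the instrument propensity is known and bounded below, one algorithm is valid at every sample size and asymptotically optimal at every distribution above the threshold (Theorem~\ref{thm:alg}).

\paragraph{A classification of missingness patterns}
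Call a family of patterns \emph{hierarchical} if no two coordinates can be observed together and also each without the other. Theorem~\ref{thm:main}, our main result, divides all families into three classes.
\begin{enumerate}[itemsep=1pt]
\item If the patterns are nested, as in dropout, nonnegative pseudo-outcomes lose nothing relative to the oracle. This is the situation of \citet{lee2026}.
\item If they are hierarchical but not nested, as for treatment effects, some targets require signed pseudo-outcomes. These can be bounded by a constant that does not depend on the distributions of the outcomes or covariates.
\item Otherwise, once the instrument has enough levels, there is a target for which no such bound exists. The threshold can fall from one to nearly zero between arbitrarily close observed laws, and no valid algorithm can reach it with a sample size fixed in advance.
\end{enumerate}

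\subsection{Related work}

\citet{lei2021} construct conformal sets for counterfactuals and individual effects under ignorability, and \citet{jin2023} allow confounding of bounded strength. \citet{wu2026} use an instrument to predict effects in the complier population, whereas our target is a member of the whole population. \citet{tao2026} show that valid sets for individual effects are uninformative when the propensity is unknown and unrestricted. Their result applies to an instrument with perfect compliance, so some knowledge of the propensity is needed in Section~\ref{sec:method}.

The envelope behind the scalar index is due to \citet{manski2003} and \citet{kitagawa2021}. Response types and linear programming bounds go back to \citet{balke1997}. \citet{beresteanu2012} and \citet{song2024} characterize the compatible laws of potential outcomes. \citet{boushehrian2026} show that sharp analytical descriptions can need exponentially many inequalities in the number of outcome values. Our concern is the size of the dual coefficients rather than their number. The use of dual feasible functions as pseudo-outcomes follows \citet{ji2023}, and our calibration step is a form of the testing approach of \citet{angelopoulos2021}.

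The tools for the classification come from integer programming. Bounds on kernel vectors that do not grow with the size of a table appear in \citet{santos2003}. We use the version of \citet{knop2020}, together with a decomposition argument in the style of \citet{cook1986}. The universality of three-way transportation problems \citep{deloera2006} suggested the negative result, although our construction is direct. The word ``hierarchical'' is taken from \citet{dalvi2007}, where the same combinatorial condition arises in the evaluation of database queries.

\section{Problem setting}

Fix a nonempty family $\cR$ of subsets of $[p]$, called \emph{patterns}, and a vector $v\neq0$ with support $J$. Let $X$ take values in a standard Borel space $\X$, and let $Z\in[K]$, $R\in\cR$ and $Y\in\R^p$. We observe $n$ independent copies of $(Z,O)$, where $O=(X,R,Y_R)$. The target is $\Delta_{n+1}=v^\top Y_{n+1}$ for a further independent individual, of whom we see only $X_{n+1}$.

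\begin{assumption}[Instrumental variable]\label{asm:iv}
$Z\indep Y\mid X$, and $\kappa_z(x)=\PP\{Z=z\mid X=x\}>0$ for all $z$ and $x$.
\end{assumption}

Let $\cP$ be the set of laws satisfying Assumption~\ref{asm:iv}, and $\cP_\kappa$ the subset with propensity $\kappa$. Nothing is assumed about the law of $R$ given $(X,Y,Z)$.

\begin{definition}
The family $\cR$ is \emph{nested} if it is totally ordered by inclusion. It is \emph{hierarchical} if there are no two coordinates $i\ne j$ such that $\{i\}$, $\{j\}$ and $\{i,j\}$ all occur among the sets $R\cap\{i,j\}$, $R\in\cR$.
\end{definition}

Nested families are hierarchical. In the causal examples below, $Y$ lists all potential outcomes, and Assumption~\ref{asm:iv} is their joint independence of the instrument.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Problem & Patterns & Class\\
\midrule
One missing outcome & $\varnothing,\{1\}$ & nested\\
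Dropout & $\varnothing,\{1\},\{1,2\},\dots,[p]$ & nested\\
Treatment with $p\ge2$ arms & $\{1\},\dots,\{p\}$, and possibly $\varnothing$ & hierarchical\\
Sequential treatments with dropout & paths from the root of the treatment tree & hierarchical\\
Two items that can each be skipped & $\varnothing,\{1\},\{2\},\{1,2\}$ & not hierarchical\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Prediction rules and distribution-free coverage}

A \emph{rule} is a measurable function $\phi:\X\times\R\to[0,1]$. It represents the set $\{u:\phi(x,u)>U\}$, where $U$ is an independent uniform variable on $[0,1]$. Ordinary prediction sets are rules with values in $\{0,1\}$. The \emph{length} of a rule is
\[
L_P(\phi)=\E_P\int_\R\phi(X,u)\,du .
\]
An \emph{algorithm} returns a rule $\hat\phi$ that depends, jointly measurably, on the data and an independent seed. An \emph{oracle algorithm} may also use the law of $(Z,O)$.

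\begin{definition}
An algorithm, oracle or not, is \emph{valid over $\cP_\kappa$} if $\E_P\,\hat\phi(X_{n+1},\Delta_{n+1})\ge1-\alpha$ for every $P\in\cP_\kappa$. Here $\alpha\in(0,1)$.
\end{definition}

\section{Possibility of distribution-free inference}

\subsection{Identification index}

Let $Q_z$ be the law of $O$ when $X\sim P_X$ and $(R,Y_R)$ is drawn from its conditional law given $X$ and $Z=z$. A \emph{response type} $t\in\cR^K$ lists the pattern that an individual would show at each instrument level. On $\Omega=\X\times\R^p\times\cR^K$ put $o_z(x,y,t)=(x,t_z,y_{t_z})$, and define
\[
\I_P=\{\text{probability measures }\mu\text{ on }\Omega:\ o_z\text{ has law }Q_z\text{ under }\mu\text{ for every }z\}.
\]
This set depends only on the observed law. It contains a measure with $(x,y)$-marginal $P_{X,Y}$: given $(X,Y)$, draw each $t_z$ independently from the law of $R$ given $(X,Y,Z=z)$. Conversely, given $\mu\in\I_P$, draw $(X,Y,t)\sim\mu$, draw $Z$ from $\kappa(X)$, and set $R=t_Z$. The resulting law $P^\mu$ lies in $\cP_\kappa$ and has the same observed law as $P$. Response types therefore add no assumption.

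\begin{definition}[Identification index]
Let $E=\{(x,y,t):J\subset t_1\cup\dots\cup t_K\}$. The identification index is
\[
\Gamma_P=\inf_{\mu\in\I_P}\mu(E).
\]
\end{definition}

The coordinates of the target need not be seen at the same level, so the index can equal one when $\Delta$ is never observed.

For $p=1$ this is the index of \citet{lee2026}. Indeed, the $(x,y)$-marginal of $\mu$ restricted to $E$ dominates the respondent subdistribution at every level, so $\mu(E)$ is at least the mass of their envelope. Equality holds when one uniform variable generates the responses at all levels.

\subsection{An impossibility result}

\begin{theorem}\label{thm:impos}
If an oracle algorithm is valid over $\cP_\kappa$, then for every $P\in\cP_\kappa$,
\[
(1-\Gamma_P)\,\PP_P\{L_P(\hat\phi)<\infty\}\le\alpha .
\]
In particular, its expected length is infinite when $\Gamma_P<1-\alpha$.
\end{theorem}

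\subsection{The regime where inference is possible}

Define the worst-case coverage of a rule, and the optimal length at level $\beta$, by
\[
V_P(\phi)=\inf_{\mu\in\I_P}\int\phi(x,v^\top y)\,d\mu,
\qquad
\ell_P(\beta)=\inf\{L_P(\phi):V_P(\phi)\ge\beta\}.
\]

\begin{theorem}\label{thm:oracle}
Let $P\in\cP_\kappa$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The infimum of $\E_PL_P(\hat\phi)$ over oracle algorithms valid over $\cP_\kappa$ is $\ell_P(1-\alpha)$.
\item Every rule of finite length has $V_P(\phi)\le\Gamma_P$. For $\phi_s(x,u)=\One{|u|\le s}$ we have $V_P(\phi_s)\to\Gamma_P$ as $s\to\infty$.
\item The function $\ell_P$ is finite and continuous on $(0,\Gamma_P)$, and infinite above $\Gamma_P$.
\end{enumerate}
\end{theorem}

\subsection{Individual treatment effects}

Let $Y=(Y(0),Y(1))$, let $R=\{A\}$ for a binary treatment $A$, and let $\Delta=Y(1)-Y(0)$. Write $Q_{z,a,x}=\PP\{A=a,\,Y(a)\in\cdot\mid Z=z,X=x\}$.

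\begin{proposition}\label{prop:ite}
If $K=2$, then
\[
\Gamma_P=\E\max_{a\in\{0,1\}}\|Q_{1,a,X}-Q_{2,a,X}\| .
\]
\end{proposition}

Here $\mu(E)$ is the share of compliers and defiers together. The formula is equivalent to the known sharp lower bound on the share of defiers \citep{richardson2010,noack2021}. Its role as the threshold for prediction comes from Theorem~\ref{thm:oracle}.

Treating the two arms as separate missing-data problems can lose almost everything. For $K\ge2$, let $Y(0)$ be uniform on $[K]$, let $Y(1)=0$, and let $A=\One{Y(0)=Z}$. The scalar index for $Y(1)$ is $1/K$. However, each value of $Y(0)$ is absent from the untreated at some level, so no compatible law has never-takers. The untreated subdistributions have an envelope of mass one, so none has always-takers. Hence $\Gamma_P=1$.

\section{Methodology}\label{sec:method}

\subsection{Certificates}

\begin{definition}
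A \emph{certified rule} is a pair $(\phi,w)$. Here $\phi$ is a rule vanishing outside $\X\times[-s,s]$ for some $s$, and the \emph{certificate} $w=(w_1,\dots,w_K)$ consists of bounded measurable functions of $O$ such that
\begin{equation}\label{eq:cert}
\sum_{z=1}^K w_z(x,t_z,y_{t_z})\le\phi(x,v^\top y)\qquad\text{for all }(x,y,t)\in\Omega .
\end{equation}
\end{definition}

Condition~\eqref{eq:cert} does not involve $P$. Integrating it against $\mu\in\I_P$ gives
\begin{equation}\label{eq:weak}
\theta_P(w):=\sum_zQ_z(w_z)=\E_P\!\left[\frac{w_Z(O)}{\kappa_Z(X)}\right]\le V_P(\phi).
\end{equation}
Coverage is thus bounded below by the mean of an observable pseudo-outcome.

In \citet{lee2026}, a policy $a(x,y)\in[K]$ and a bounded prediction set $C$ give the certificate $w_z=\One{R=\{1\},\,a(X,Y)=z,\,Y\in C(X)}$. For treatment effects with $K=2$, choose an arm $a(x)$, a sign $\sigma(x,y)\in\{-1,1\}$, and uniformly bounded intervals $C_0(x)$ and $C_1(x)$. Then
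\[
w_z=(-1)^z\,\One{A=a(X)}\,\sigma(X,Y(A))-\One{Y(A)\notin C_A(X)}
\]
certifies the interval $C_1(x)-C_0(x)$. The first terms cancel for an individual whose treatment does not change, and sum to at most one otherwise.

Call a class of certified rules \emph{complete} if, for every $P\in\cP$, every rule $\phi$ with $L_P(\phi)<\infty$ and every $\eps>0$, it has a member $(\phi',w)$ with
\[
L_P(\phi')\le L_P(\phi)+\eps
\qquad\text{and}\qquad
\theta_P(w)\ge V_P(\phi)-\eps .
\]
By Theorem~\ref{thm:oracle}(b) and \eqref{eq:weak},
\begin{equation}\label{eq:sup}
\Gamma_P=\sup\theta_P(w),\qquad\text{with the supremum over any complete class.}
\end{equation}

\begin{proposition}\label{prop:complete}
For all $\cR$, $K$ and $v$ there is a countable complete class.
\end{proposition}

\subsection{Finite-sample coverage and optimal length}

Suppose that $\kappa$ is known and $\kappa_z(x)\ge b>0$. Take $\delta\in(0,\alpha]$ and a finite or countable list of certified rules $(\phi^k,w^k)$, chosen independently of the data. Let $B_k>0$ bound $|w^k_z|$, let $S_k$ bound $\int\phi^k(x,u)\,du$, and put $r_k=\sqrt{2\log(2k^2/\delta)/n}$.

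\paragraph{Algorithm 1}
\begin{enumerate}[itemsep=1pt]
\item Compute $\hat\theta_k=\frac1n\sum_{i}w^k_{Z_i}(O_i)/\kappa_{Z_i}(X_i)$ and $\hat L_k=\frac1n\sum_i\int\phi^k(X_i,u)\,du$.
\item Accept $k$ if $\hat\theta_k\ge1-\alpha+\delta+B_kr_k/b$.
\item Return the first accepted rule that minimizes $\hat L_k+S_kr_k$. If none is accepted, return $\hat\phi\equiv1$.
\end{enumerate}
Acceptance requires $r_k<1$, so only finitely many rules are examined.

\begin{theorem}\label{thm:alg}
Suppose that $\kappa$ is known and bounded below by $b>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every list and every $n$, Algorithm 1 is valid over $\cP_\kappa$.
\item With a complete list and $\delta=\alpha/n$, for every $P\in\cP_\kappa$ with $\Gamma_P>1-\alpha$ and every $\eps>0$,
\[
\PP_P\{L_P(\hat\phi)\le\ell_P(1-\alpha)+\eps\}\to1 .
\]
\item For such $P$ and $\eps$, no sequence of algorithms valid over $\cP_\kappa$ satisfies this with $-\eps$ in place of $+\eps$.
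\end{enumerate}
\end{theorem}

\section{A complete classification of the patterns}\label{sec:class}

Theorem~\ref{thm:alg} has no rate, and there are two possible reasons. One is the usual nonparametric difficulty of finding a good rule. The other is that a good rule, once found, may be impossible to validate with a reasonable amount of data. Better modelling can address the first difficulty but not the second. The next definition isolates the second by letting the algorithm be designed for the true distribution, while requiring validity at all others.

\begin{definition}
Let $\kappa\equiv1/K$. The threshold is \emph{uniformly attainable} if for all $\alpha,\eps\in(0,1)$ there is an $n$ with the following property. For every $P\in\cP_\kappa$ with $\Gamma_P>1-\alpha+\eps$, some non-oracle algorithm using $n$ observations is valid over $\cP_\kappa$ and has $\PP_P\{L_P(\hat\phi)<\infty\}\ge1-\eps$.
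\end{definition}

We compare observed laws by $d(P,P')=\sum_z\|Q_z-Q'_z\|$.

\begin{theorem}[Classification]\label{thm:main}
For any family $\cR$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\cR$ is hierarchical.
\item For all $K$ and $v$ there is a $B<\infty$ such that the certified rules with $|w_z|\le B$ are complete.
\item For all $K$ and $v$, the map $P\mapsto\Gamma_P$ is uniformly continuous with respect to $d$.
\item For all $K$ and $v$, the threshold is uniformly attainable.
\end{enumerate}
Moreover, the certified rules with $w_z\ge0$ are complete for all $K$ and $v$ if and only if $\cR$ is nested.
\end{theorem}

The next two theorems quantify the two directions.

\subsection{Hierarchical patterns}

For a hierarchical family put
\begin{equation}\label{eq:B}
B=3^{2^D},\qquad D=(p+1)\bigl(p\,|\cR|^K+K\bigr).
\end{equation}
For a nested family one may take $B=1$ instead.

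\begin{theorem}\label{thm:pos}
Let $\cR$ be hierarchical.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The certified rules with $|w_z|\le B$ are complete, and $|\Gamma_P-\Gamma_{P'}|\le B\,d(P,P')$ for all $P,P'\in\cP$.
\item Let $\kappa\ge b>0$ be known, let $\eps>0$, and let $\tilde P\in\cP$ be a working model with $\Gamma_{\tilde P}>1-\alpha+\eps$. There is a certified rule $(\phi,w)$ with $L_{\tilde P}(\phi)\le\ell_{\tilde P}(1-\alpha+\eps)+\eps$ such that Algorithm 1, run on this rule alone with $\delta=\eps/4$, returns $\phi$ with probability at least $1-\eps$ whenever $P\in\cP_\kappa$,
\[
d(P,\tilde P)\le\frac{\eps}{4B}
\qquad\text{and}\qquad
n\ge\frac{128B^2\log(8/\eps)}{b^2\eps^2}.
\]
\end{enumerate}
\end{theorem}

The working model can be fitted on independent data, and coverage holds however poor the fit is. The constant in \eqref{eq:B} is very large and we have not optimized it. Its significance is that it involves neither the dimension of $X$ nor any support, moment or smoothness condition on $Y$.

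\subsection{All other patterns}

\begin{theorem}\label{thm:neg}
Suppose that coordinates $i$ and $j$ violate the hierarchical condition. Let $\Delta=Y_j$, let $m\ge2$ be an integer, and let $K=m^2+4$ and $\kappa\equiv1/K$. For every integer $N\ge2$ there are $P,P'\in\cP_\kappa$, with constant $X$, such that the law of $\Delta$ is point identified at $P$ and
\[
\Gamma_P=1,\qquad\Gamma_{P'}\le\frac7{m+6},\qquad d(P,P')\le\frac1N .
\]
Every non-oracle algorithm that uses $n$ observations and is valid over $\cP_\kappa$ satisfies
\[
\PP_P\{L_P(\hat\phi)<\infty\}\le\frac{m+6}{m-1}\,\alpha+\frac nN .
\]
\end{theorem}

An algorithm that ignores the data and returns the empty set with probability $\alpha$, and $\R$ otherwise, is valid. For large $m$, and $N$ much larger than $n$, nothing is appreciably more likely to give a finite set at $P$. The number of instrument levels does not grow with $n$.

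In the proof, the individuals who show both coordinates form a fixed network along which deductions pass from one outcome value to the next. Identification rests on a chain of about $2N$ deductions, the first of which uses an event of probability at most $1/N$. Under hierarchical patterns, Lemma~\ref{lem:kernel} rules out such long chains.

The difficulty also occurs at a single distribution.

\begin{corollary}\label{cor:slow}
In the setting of Theorem~\ref{thm:neg}, let $K=8$ and let $\X$ be infinite. For any positive integers $n_1,n_2,\dots$ there is a $P\in\cP_\kappa$ with $\Gamma_P=1$ and the following property. For every $k$, a non-oracle algorithm that uses $n_k$ observations and is valid at $\alpha=2^{-k-5}$ has finite length with probability at most $1/2$ under $P$.
\end{corollary}

By contrast, for hierarchical patterns and $\Gamma_P=1$, Theorem~\ref{thm:pos}(b) with $\tilde P=P$ and $\eps=\alpha/2$ needs only $O(\alpha^{-2}\log(1/\alpha))$ observations as $\alpha\to0$.

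\section{Discussion}

The identification index extends to every family of observation patterns, and in particular it decides when individual treatment effects can be predicted with an instrument. Whether it is a uniformly reliable guide in finite samples depends on the patterns. Causal inference lies on the favorable side because the outcomes under two different treatments are never seen together.

Our results have limits. The coverage is marginal, the instrument is finite-valued, and the positive finite-sample results assume a known propensity. Algorithm 1 with a complete list establishes attainability and is not designed for fast computation. The distributions in Theorem~\ref{thm:neg} have many support points and structural zeros, so the theorem does not say that typical nonmonotone problems are hard. It would be useful to find checkable conditions that exclude such distributions, and small values of $B$ for specific designs.

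\appendix

\section{Lemmas for finite outcome spaces}

Vectors are \emph{sign-compatible} if they lie in a common closed orthant. A nonzero integer vector in the kernel of a matrix is \emph{primitive} if it is not the sum of two nonzero sign-compatible integer kernel vectors. By induction on the $\ell_1$ norm, every integer kernel vector is a sign-compatible sum of primitive ones. The intersection of the kernel of an integer matrix with an orthant is a rational polyhedral cone. Hence every real kernel vector is a positive combination of sign-compatible primitive vectors.

The following bound is known \citep{knop2020}. We include its short proof.

\begin{lemma}\label{lem:kernel}
Let a matrix have entries in $\{-1,0,1\}$. Suppose that its rows are the nodes of a rooted forest, that every path from a root has at most $D$ nodes, and that the support of each column lies on one such path. Then every primitive vector has $\ell_1$ norm at most $g_D=3^{2^D-1}$.
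\end{lemma}

\begin{proof}
For $D=0$ the primitive vectors are the signed unit vectors. Let $D\ge1$ and $g=g_{D-1}$. Different trees involve disjoint sets of columns, and a zero column contributes only signed unit vectors, so we may assume that there is one tree. Let $a$ be its root row.

Write a primitive vector $u$ as a sign-compatible sum $u_1+\dots+u_M$ of primitive vectors of the matrix with $a$ deleted. The integers $a\cdot u_i$ lie in $[-g,g]$ and sum to zero. Order them so that all partial sums lie in $[-g,g]$, by choosing a term of opposite sign whenever the running sum is nonzero. If two of the $M$ nonempty partial sums were equal, the terms between them would give a proper sign-compatible part of $u$ in the kernel. So $M\le2g+1$, and $\|u\|_1\le3g^2=g_D$.
\end{proof}

\begin{lemma}\label{lem:finite}
Replace $\X$ and each copy of $\R$ in $\Omega$ by a finite set. For a probability $\mu$ on $\Omega$, let $q^\mu=(q^\mu_z)_z$ list the laws of the $o_z$. Fix a probability $\mu^*$, put $q^*=q^{\mu^*}$, and let $c(x,y)\in[0,1]$. There are functions $w_z$ with
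\[
\sum_zw_z\circ o_z\le c
\qquad\text{and}\qquad
\sum_zq_z^*(w_z)=V:=\min\{\mu(c):q^\mu=q^*\}.
\]
If $\cR$ is hierarchical, they can be chosen with $|w_z|\le B$, for $B$ in \eqref{eq:B}. If $\cR$ is nested, they can be chosen with $0\le w_z\le1$.
\end{lemma}

\begin{proof}
The first claim is linear programming duality. We prove the hierarchical case in four steps and then treat the nested case.

\emph{Step 1: a tree of histories.}
Regard $x$ as a coordinate $y_0$ that is always observed. The sets $\cR_j=\{R\in\cR:j\in R\}$ are pairwise nested or disjoint. Among coordinates with $\cR_j\ne\varnothing$, declare $i$ an ancestor of $j$ if $\cR_i\supsetneq\cR_j$, or if $\cR_i=\cR_j$ and $i<j$. The ancestors of each coordinate form a chain. Place $0$ above everything, and make coordinates with $\cR_j=\varnothing$ children of $0$. This gives a tree on $\{0,\dots,p\}$. Each set $R\cup\{0\}$ is a chain closed under taking ancestors, so it is the path from $0$ to a node $j(R)$.

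A \emph{history} $h$ consists of a node $j$ and values of the coordinates on the path from $0$ to $j$. Under extension, the histories form a forest with at most $p+1$ generations. Observations with pattern $R$ are the histories at node $j(R)$. Let $f_\mu(t,h)$ be the mass of points that have type $t$ and agree with $h$. With $q=q^\mu$, the array $f=f_\mu$ satisfies
\begin{align}
\sum_{h'\text{ at }j',\ h'\text{ extends }h}f(t,h')-f(t,h)&=0
&&\text{for all $t$, $h$ and children $j'$ of the node of $h$},\label{eq:c1}\\
\sum_{t:\,t_z=R}f(t,h)-q_z(h)&=0
&&\text{for all $z$, $R$ and $h$ at $j(R)$}.\label{eq:c2}
\end{align}
View these as a homogeneous system in $(f,q)$, and assign each row to its history $h$. Each history receives at most $p|\cR|^K+K$ rows. The column of $f(t,h)$ meets only rows of $h$ and of its parent, and the column of $q_z(h)$ meets one row. Replace each history by a chain of its rows, adding a zero row if it has none. Lemma~\ref{lem:kernel} then applies with $D$ as in \eqref{eq:B}. Put $g=g_D$.

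\emph{Step 2: repairing the marginals.}
Take any probability $\mu$ and write $f=f_\mu$. Decompose
\[
(f_{\mu^*}-f,\ q^*-q^\mu)=\sum_i\lambda_i(u_i,e_i),\qquad\lambda_i>0,
\]
into sign-compatible primitive vectors. Let $I=\{i:e_i\ne0\}$ and $f'=f+\sum_{i\in I}\lambda_iu_i$. Each entry of $f'$ lies between those of $f$ and $f_{\mu^*}$, so $f'\ge0$. The pair $(f',q^*)$ satisfies \eqref{eq:c1} and \eqref{eq:c2}. The $e_i$ are sign-compatible integer vectors, so
\[
\|f'-f\|_1\le g\sum_{i\in I}\lambda_i\le g\,\|q^*-q^\mu\|_1 .
\]

\emph{Step 3: repairing the joint law.}
For $\omega$ of type $t$ with $\mu(\omega)>0$, set
\[
\mu^-(\omega)=\mu(\omega)\,\min_h\min\{1,\,f'(t,h)/f(t,h)\},
\]
where $h$ ranges over the histories that agree with $\omega$. Set $\mu^-=0$ elsewhere. Then $\mu^-\le\mu$, $f_{\mu^-}\le f'$, and $\|\mu-\mu^-\|\le\sum_{t,h}(f(t,h)-f'(t,h))_+$.

The array $f'-f_{\mu^-}$ is nonnegative and satisfies \eqref{eq:c1}. It therefore equals $f_{\mu^+}$ for a measure $\mu^+$: start from its masses on $(t,y_0)$, and draw each coordinate given $t$ and its ancestors, using the ratios of the array. By \eqref{eq:c2}, the measure $\mu^-+\mu^+$ has observed laws $q^*$. In particular it is a probability, so $\|\mu^+\|=\|\mu-\mu^-\|$. As $0\le c\le1$, we obtain
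\begin{equation}\label{eq:penalty}
V\le\mu(c)+g\,\|q^*-q^\mu\|_1\qquad\text{for every probability }\mu .
\end{equation}

\emph{Step 4: the certificate.}
Equality holds in \eqref{eq:penalty} at a minimizer in the definition of $V$. The minimax theorem gives
\[
V=\min_\mu\max_{|w_z|\le g}\Bigl\{\mu(c)+\sum_z(q_z^*-q^\mu_z)(w_z)\Bigr\}
=\max_{|w_z|\le g}\Bigl\{\sum_zq_z^*(w_z)+\min_\Omega\Bigl(c-\sum_zw_z\circ o_z\Bigr)\Bigr\}.
\]
At a maximizer, the inner minimum has absolute value at most $Kg+1$. Add a fraction $1/K$ of it to each $w_z$. The result is the required certificate, and $|w_z|\le2g+1\le B$.

\emph{The nested case.}
For an observation $o$, let $G_o$ be the set of points $(x,y)$ that agree with it. Any two of these \emph{cylinders} are nested or disjoint. For a cylinder $G$ let $\beta(G)=\max_zq^*_z\{o:G_o\subset G\}$, and let $a(G)$ be a maximizing level. Consider nonnegative measures $\nu$ on $(x,y)$, of any mass, such that
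\begin{equation}\label{eq:cover}
\nu(G)\ge\beta(G)\qquad\text{for every cylinder }G .
\end{equation}
The marginal of any $\mu$ with $q^\mu=q^*$ satisfies \eqref{eq:cover}.

Conversely, every solution dominates a coordinatewise minimal solution $\nu$. Each support point of $\nu$ lies in a cylinder where \eqref{eq:cover} is tight. The maximal tight cylinders are disjoint, so comparison with the marginal of $\mu^*$ gives $\|\nu\|\le1$. For any set $S$, summing over the maximal cylinders inside $S$ gives $\nu(S)\ge q_z^*\{o:G_o\subset S\}$. Thus $\|\nu\|=1$, and the weighted form of Hall's theorem couples $\nu$ with $q^*_z$ so that $(x,y)\in G_o$. Joining these $K$ couplings independently given $(x,y)$ produces a $\mu$ with marginal $\nu$ and $q^\mu=q^*$.

Since $c\ge0$, it follows that $V$ is the minimum of $\nu(c)$ subject to \eqref{eq:cover}. By duality there are $\lambda_G\ge0$ with $\sum_G\lambda_G\mathbf 1_G\le c$ and $\sum_G\lambda_G\beta(G)=V$. The functions
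\[
w_z(o)=\sum_{G\supset G_o,\ a(G)=z}\lambda_G
\]
have all the required properties.
\end{proof}

\section{Proofs of theorems}

In integrals over $\Omega$ we abbreviate $\phi(x,v^\top y)$ to $\phi$.

\subsection{Proofs of Theorems~\ref{thm:impos} and~\ref{thm:oracle}}

As in \citet{lee2026}, we move outcome values that are never observed. Fix $\mu\in\I_P$ and let $v_*=\min_{j\in J}|v_j|$. Outside $E$, add an independent uniform variable on $[0,M]$ to the first coordinate in $J\setminus\bigcup_zt_z$. This changes no $o_z$, so the new law $\mu^M$ lies in $\I_P$. Conditionally on the original point, the target then has density at most $1/(Mv_*)$. Hence every rule satisfies
\begin{equation}\label{eq:spread}
\int\phi\,d\mu^M\le\int_E\phi\,d\mu+\frac{L_P(\phi)}{Mv_*}.
\end{equation}
An oracle algorithm has the same distribution under $P$ and $P^{\mu^M}$. Validity at the latter gives
\[
\alpha\ge\E_P\bigl(\mu(E^c)-L_P(\hat\phi)/(Mv_*)\bigr)_+ .
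\]
Let $M\to\infty$ and take the supremum over $\mu$. This proves Theorem~\ref{thm:impos}.

For Theorem~\ref{thm:oracle}(a), the average $\bar\phi=\E_P\hat\phi$ of a valid oracle algorithm has $L_P(\bar\phi)=\E_PL_P(\hat\phi)$. Validity at each $P^\mu$ gives $V_P(\bar\phi)\ge1-\alpha$. Conversely, if $V_P(\phi)\ge1-\alpha$, the oracle that returns $\phi$ at the observed law of $P$, and the constant $1$ elsewhere, is valid.

For (b), letting $M\to\infty$ in \eqref{eq:spread} shows that
\begin{equation}\label{eq:VE}
V_P(\phi)=\inf_{\mu\in\I_P}\int_E\phi\,d\mu\le\Gamma_P\qquad\text{whenever }L_P(\phi)<\infty .
\end{equation}
On $E$, if $|v^\top y|>s$, then some level shows a coordinate of absolute value greater than $s/\|v\|_1$. Therefore
\[
V_P(\phi_s)\ge\Gamma_P-\sum_zQ_z\{|Y_j|>s/\|v\|_1\text{ for some }j\in R\},
\]
and the sum tends to zero.

The finiteness claims in (c) follow from (b). Since $V_P$ is concave and $L_P$ is linear, $\ell_P$ is convex, and so it is continuous on $(0,\Gamma_P)$.\qed

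\subsection{Proof of Proposition~\ref{prop:ite}}

Condition on $X=x$ and suppress $x$. Put $M_a=Q_{1,a}\wedge Q_{2,a}$ and $s_a=\|Q_{1,a}\|+\|Q_{2,a}\|$, so that $\|Q_{1,a}-Q_{2,a}\|=s_a-2\|M_a\|$. Let $\gamma$ be the larger of these two distances.

Under a compatible $\mu$, let $n_a$ be the mass that takes arm $a$ at both levels. Then $0\le n_a\le\|M_a\|$ and $\mu(E)=s_a-2n_a$. Hence $\gamma\le\mu(E)\le s_a$ for both $a$.

Conversely, set $n_a=(s_a-\gamma)/2$, which therefore lies in $[0,\|M_a\|]$. Let the multiple of $M_a$ with mass $n_a$ describe individuals who take arm $a$ at both levels, and set their other outcome to zero. After this is subtracted, $Q_{1,0}$ has mass $(\|Q_{1,0}\|-\|Q_{2,0}\|+\gamma)/2$ and $Q_{2,1}$ has mass $(\|Q_{2,1}\|-\|Q_{1,1}\|+\gamma)/2$. These are equal, so we may join the two remainders by their normalized product. Do the same with $Q_{2,0}$ and $Q_{1,1}$. The result is a compatible law with $\mu(E)=\gamma$. The construction is measurable in $x$, and integrating over $x$ finishes the proof.\qed

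\subsection{Proof of Proposition~\ref{prop:complete}}\label{sec:pfcomplete}

We prove in addition that the members with $|w_z|\le B$ suffice for hierarchical families, and that those with $0\le w_z\le1$ suffice for nested families.

\emph{The class.}
Give $\X$ a compact metric that generates its $\sigma$-field, which is possible for every standard Borel space. For each $k$, partition $\X$ into finitely many Borel sets of diameter at most $1/k$. Partition $\R$ into intervals of length $1/k$ covering $[-k,k)$, and two half-lines. Let $w$ be a tuple of rational-valued functions that, for some $k$, depend only on the pattern and on the cells containing $x$ and the observed coordinates. Put
\[
\phi_w(x,u)=\max\Bigl\{0,\ \max_{t,\ y:\,v^\top y=u}\ \sum_zw_z(x,t_z,y_{t_z})\Bigr\}.
\]
The image of a product of intervals under $y\mapsto v^\top y$ is an interval. So on each cell of $\X$, the function $\phi_w$ is a step function of $u$ with finitely many pieces. Our class consists of the pairs $(\phi_w,w)$ for which $\phi_w\le1$ and $\phi_w$ has bounded support in $u$. It is countable.

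\emph{Discretization.}
Fix $P$, $\phi$ and $\eps$. By the Vitali--Carath\'eodory theorem there is a lower semicontinuous rule $\psi\ge\phi$ with $L_P(\psi)\le L_P(\phi)+\eps$. Let $c_k$ be the infimum of $\psi(x,v^\top y)$ on each product cell of the $k$th partition. Apply Lemma~\ref{lem:finite} to $c_k$ and the discretized laws $Q_z$, and call the value $V_k$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_kV_k\ge V_P(\psi).
\end{equation}

Take a minimizer of the $k$th finite problem. Put the mass of each cell at a point of that cell where $\psi$ is within $1/k$ of its infimum, keeping the type. This gives a law $\mu_k$ on $\Omega$ with $\mu_k(\psi)\le V_k+1/k$. Along a subsequence realizing the lower limit, $\mu_k$ converges weakly to a law $\mu$ on the compact space $\X\times[-\infty,\infty]^p\times\cR^K$.

The maps $o_z$ are continuous on this space. The law of $o_z$ under $\mu_k$ agrees with $Q_z$ on cells whose diameters, in the compactification, tend to zero. Hence $o_z$ has law $Q_z$ under $\mu$. In particular, all coordinates in $\bigcup_zt_z$ are almost surely finite. Setting the other coordinates to zero gives some $\mu'\in\I_P$.

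Let $\bar\psi$ equal $\psi(x,\sum_{j\in J}v_jy_j)$ where $y_J$ is finite, and zero elsewhere. This function is lower semicontinuous. By the portmanteau theorem and \eqref{eq:VE},
\[
\liminf_kV_k\ge\mu(\bar\psi)\ge\int_E\psi\,d\mu'\ge V_P(\psi),
\]
which proves \eqref{eq:liminf}.

\emph{Conclusion.}
Choose $k$ with $V_k>V_P(\psi)-\eps$, and take the certificate from Lemma~\ref{lem:finite}. Round its values down to a fine rational grid containing the integers, and set them to zero on $P_X$-null cells of $\X$. This preserves the bounds in the lemma and gives $\theta_P(w)\ge V_P(\phi)-\eps$. Also $\phi_w\le\psi$, so $\phi_w\le1$ and $L_P(\phi_w)\le L_P(\phi)+\eps$. On each cell of positive probability, $\phi_w$ is an integrable step function with finitely many pieces, and on the other cells it is zero. Its support is therefore bounded.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

By Hoeffding's inequality, each of the events
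\[
\hat\theta_k>\theta_P(w^k)+B_kr_k/b,\qquad
\hat\theta_k<\theta_P(w^k)-B_kr_k/b,\qquad
|\hat L_k-L_P(\phi^k)|>S_kr_k
\]
has probability at most $\delta/(2k^2)$. The union over $k$ of each kind has probability at most $\delta$.

Outside the first union, \eqref{eq:weak} shows that every accepted rule has coverage at least $1-\alpha+\delta$. So does the constant rule $1$. The overall coverage is thus at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$, which is (a).

Outside all three unions, every $k$ with $\theta_P(w^k)\ge1-\alpha+\delta+2B_kr_k/b$ is accepted, and for such $k$,
\[
L_P(\hat\phi)\le L_P(\phi^k)+2S_kr_k .
\]
By continuity of $\ell_P$ and completeness, some fixed $k$ has $\theta_P(w^k)>1-\alpha$ and $L_P(\phi^k)\le\ell_P(1-\alpha)+\eps/2$. Since $\delta\to0$ and $r_k\to0$, part (b) follows.

For (c), suppose that the events $F_n=\{L_P(\hat\phi_n)\le\ell_P(1-\alpha)-\eps\}$ have probability tending to one. The rule $\E_P[\hat\phi_n\mathbf 1_{F_n}]$ then has length at most $\ell_P(1-\alpha)-\eps$. Validity at each $P^\mu$ makes its worst-case coverage at least $1-\alpha-\PP_P(F_n^c)$. This contradicts the continuity of $\ell_P$ at $1-\alpha$.\qed

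\subsection{Proof of Theorem~\ref{thm:pos}}

Completeness was proved in Section~\ref{sec:pfcomplete}. If $|w_z|\le B$, then $|\theta_P(w)-\theta_{P'}(w)|\le B\,d(P,P')$. With \eqref{eq:sup}, this gives (a).

For (b), use (a) to choose a certified rule with $|w_z|\le B$, the stated length, and $\theta_{\tilde P}(w)\ge1-\alpha+3\eps/4$. Then $\theta_P(w)\ge1-\alpha+\eps/2$. We have $\delta=\eps/4<\alpha$ because $\Gamma_{\tilde P}\le1$. The condition on $n$ says that $2Br_1/b\le\eps/4$. The rule is therefore accepted unless $\hat\theta_1<\theta_P(w)-Br_1/b$, which has probability at most $\delta/2$.\qed

\subsection{Proof of Theorem~\ref{thm:neg}}

Set all coordinates other than $i$ and $j$ to zero. Call $Y_i$ the \emph{row} and $Y_j$ the \emph{column}. We use three patterns, which show the row only, the column only, and both. The rows are $1,\dots,2N$ and $\star_1,\dots,\star_m$. The columns are $0,1,\dots,m$ and $c_1,\dots,c_{2N-1}$. Distinct labels stand for distinct real numbers.

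\emph{The populations.}
Both $P$ and $P'$ sample uniformly from a finite population with three groups, and assign $Z$ independently and uniformly.
\begin{itemize}[itemsep=1pt]
\item \emph{Chain.} Each row $k\le2N$ has $m$ chain individuals. Under $P$, those in odd rows have column $0$, and each even row has one in each of the columns $1,\dots,m$. Under $P'$, the roles of odd and even rows are exchanged.
\item \emph{Relays.} For each $k<2N$, both populations have $m$ relays in cell $(k,c_k)$ and $m$ in cell $(k+1,c_k)$.
\item \emph{Special.} Each row $\star_a$ has $mN$ special individuals. Under $P$, there are $N$ in each of the columns $1,\dots,m$. Under $P'$, all have column $0$, and $N$ in each row are called \emph{active}.
\end{itemize}
The two populations have the same row totals and the same size $T$, with $m^2N\le T\le m(m+6)N$.

\emph{The instrument.}
At each level, individuals who are not mentioned show the row only.
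\begin{itemize}[itemsep=1pt]
\item \emph{Level $\mathsf A$.} Everyone shows the row only.
\item \emph{Level $\mathsf B$.} Chain individuals show the column only, and relays show both.
\item \emph{Levels $\mathsf C_0$ and $\mathsf C_1$.} At level $\mathsf C_e$, pair rows $k$ and $k+1$ for every $k<2N$ with $k\equiv e\pmod 2$. In each pair, exactly one row has its chain individuals in column $0$. They show the column only, and so do the relays with column $c_k$ in the other row. Row $1$ is unpaired at $\mathsf C_0$. There, under $P$ only, its chain individuals show both.
\item \emph{Levels $\mathsf D_{a,s}$ for $a,s\in[m]$.} Under $P$, the column only is shown by one chain individual in each odd row and by the $N$ individuals in cell $(\star_a,s)$. Under $P'$, it is shown by the chain individual with column $s$ in each odd row and by the $N$ active individuals in row $\star_a$.
\end{itemize}
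There are $m^2+4$ levels, and both laws lie in $\cP_\kappa$.

\emph{The observed laws are close.}
They agree at $\mathsf A$. They agree at $\mathsf B$, where both populations show column $0$ alone $mN$ times and each of the columns $1,\dots,m$ alone $N$ times. At $\mathsf C_e$, each paired row has $m$ individuals who show the column only, and each pair shows the columns $0$ and $c_k$ exactly $m$ times each. At $\mathsf D_{a,s}$, the column only is shown by one individual in each odd row and by $N$ in row $\star_a$, and the columns $0$ and $s$ each appear $N$ times. The sole difference concerns $m$ individuals of row $1$ at level $\mathsf C_0$. Hence $d(P,P')=2m/T\le1/N$.

\emph{The index at $P'$.}
The $m(m-1)N$ inactive special individuals never show their column. Therefore
\[
1-\Gamma_{P'}\ge\frac{m(m-1)N}{T}\ge\frac{m-1}{m+6}.
\]

\emph{Identification at $P$.}
Let $\mu\in\I_P$ be arbitrary, and rescale it to mass $T$. Level $\mathsf A$ fixes all row totals. By subtraction, the observed law then determines how much of each row shows the column only at each level.

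At $\mathsf B$, the special rows show the row only, and the rows $1,\dots,2N$ never do. So on the rows $1,\dots,2N$, the measure $\mu$ consists of the relay cells of $P$ and a further mass $m$ per row in the columns $0,\dots,m$, with the same column totals as under $P$. Let $x_k$ be the mass of cell $(k,0)$. Then
\begin{equation}\label{eq:total}
x_1+\dots+x_{2N}=mN .
\end{equation}

At the level that pairs $k$ with $k+1$, mass $2m$ from these two rows shows the column only. Among the columns shown at that level, only $0$ and $c_k$ occur in these rows, and $c_k$ is shown with mass $m$. Hence
\[
x_k+x_{k+1}\ge m\qquad\text{for all }k<2N .
\]
Summing over odd $k$ and using \eqref{eq:total} forces equality for every odd $k$. The complete observations at $\mathsf C_0$ give $x_1\ge m$. It follows successively that $x_1=m$, $x_2=0$, $x_3=m$, $x_4=0$, and so on. Thus the odd rows have no mass in the columns $1,\dots,m$.

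At $\mathsf D_{a,s}$, everyone who shows a column lies in an odd row or in row $\star_a$. The mass $N$ that shows column $s$ must therefore lie in row $\star_a$. As $s$ ranges over $[m]$, these masses exhaust that row. So the column has the same law under $\mu$ as under $P$, and the law of $\Delta$ is point identified. Since it has bounded support, Theorem~\ref{thm:oracle}(b) gives $\Gamma_P=1$.

\emph{The bound for algorithms.}
By Theorem~\ref{thm:impos}, a valid algorithm has finite length with probability at most $\alpha(m+6)/(m-1)$ under $P'$. The probabilities of any event determined by the $n$ observations and the seed differ by at most $n\,d(P,P')\le n/N$ between the two laws. Since $L_P=L_{P'}$, the claim follows.\qed

\subsection{Proof of Corollary~\ref{cor:slow}}

Let $X$ take distinct values $\xi_1,\xi_2,\dots$ with probabilities $2^{-k}$. Given $X=\xi_k$, use the first law of Theorem~\ref{thm:neg} with $m=2$ and $N=4n_k$. The law of $\Delta$ is identified in each stratum, so Theorem~\ref{thm:oracle}(b) gives $\Gamma_P=1$.

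Let $P^{(k)}$ use the second law of that theorem in stratum $k$, and agree with $P$ elsewhere. Then $1-\Gamma_{P^{(k)}}\ge2^{-k-3}$. At $\alpha=2^{-k-5}$, Theorem~\ref{thm:impos} bounds the probability of finite length under $P^{(k)}$ by $1/4$. The two laws have the same covariate distribution, and passing to $P$ adds at most $n_k/N=1/4$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:pos}(a) shows that (i) implies (ii), and \eqref{eq:sup} shows that (ii) implies (iii). Theorem~\ref{thm:pos}(b) with $\tilde P=P$ and $b=1/K$, together with Theorem~\ref{thm:alg}(a), shows that (i) implies (iv).

Suppose that (i) fails, and apply Theorem~\ref{thm:neg} with $m=8$. It gives arbitrarily close laws whose indices differ by at least $1/2$, so (iii) fails. Now take $\alpha=1/4$ and $\eps=1/8$. For any $n$, the law $P$ with $N=4n$ has $\Gamma_P=1>1-\alpha+\eps$. Every valid algorithm has finite length under $P$ with probability at most $3/4<1-\eps$, so (iv) fails.

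For nested families, nonnegative certificates are complete by Section~\ref{sec:pfcomplete}. If $\cR$ is not nested, choose $R,R'\in\cR$ with $i\in R\setminus R'$ and $j\in R'\setminus R$. Let $\Delta=Y_i+Y_j$ and $K=2$, and let everyone show $R$ at level $1$ and $R'$ at level $2$. Then $\Gamma_P=1$. For a certified rule with $w_z\ge0$, condition \eqref{eq:cert} gives $w_1(x,R,y_R)\le\phi(x,y_i+y_j)$ for every $y_j$. Hence $w_1(x,R,y_R)=0$, and likewise $w_2(x,R',y_{R'})=0$. So $\theta_P(w)=0$ for all such rules, and by \eqref{eq:sup} they are not complete.\qed

\end{document}
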